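# Nested Memories and the Binary Digits of the Input in Sparsely Connected Balanced Networks at Low Load

Claude

*Autonomous unpublished manuscript*

## Introduction

Attractor networks are usually judged by whether they can hold one memory at a time. Balanced networks add a constraint: their mean activity is dictated by the external input [1]. Ventura [2] combined the two ideas in a diluted inhibitory population with lognormal anti-Hebbian synapses and derived mean field equations for the retrieval of a single pattern. The memory simulations in that work tune the input so that the activity $a$ equals the coding level $f$ of the patterns.

Nothing in the network enforces this tuning. We therefore ask: *what can a balanced network hold when the activity imposed by the input does not match its memories?*

We treat unbiased patterns ($f=1/2$), $N$ neurons of finite gain, any mean connectivity $1\ll C\ll N$, and $P\simeq\alpha C$ memories. The initial fields, or *cues*, are linear combinations of the patterns. At low load the answer depends on the binary expansion of $a$. Reading each digit 0 as AND and each digit 1 as OR produces a nested combination of memories, which we call a *cascade*. For example,
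$$a=\tfrac38=0.011\quad\longmapsto\quad \xi^1\wedge(\xi^2\vee\xi^3).$$
We prove the following for the microscopic dynamics, with probability tending to one.

1. For almost every $a$, every dyadic $a$, and sufficiently small $\alpha$, one cue that does not depend on $a$ brings the network within $\alpha^{1/2-o(1)}$ of the cascade. The network stays there for all time. The overlaps of the cascade are the terms of Takagi's nowhere differentiable function.
2. A cascade of $k$ memories can be held, at its own activity and to an accuracy finer than its last digit, when $\alpha\lesssim k^{-10/3}4^{-k}$. It cannot be held to that accuracy when $\alpha\gtrsim4^{-k}$.
3. As $\alpha\to0$, some state made of at most $k$ memories keeps a basin of fixed width if and only if $2^ka$ is an integer. In particular, single-memory retrieval is robust in this sense only at $a=1/2$.

Chapter 1 reviews earlier work. Chapter 2 describes the model, exhibits an instability of its mean field solutions, and constructs the cascade. Chapter 3 proves the three results without any mean field assumption.

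# Chapter 1. From Single Memories to Mixture States

Our question joins three lines of research, which we recall here together with the ideas we borrow.

## 1.1 Mixtures and Constrained Activity

Mixture states of the Hopfield model were found by Amit, Gutfreund and Sompolinsky [3]. The closest rigorous result is due to Gayrard [4], who constructs hierarchical mixtures of an odd number of patterns. She proves that they are fixed points of the classical, fully connected and symmetric model with $O(N/\ln N)$ memories. The activity is free in that setting.

A global constraint matched to the coding level appears in [5], and unions of sparse memories are studied in [6]. Geometrically decaying overlaps occur in multitasking networks [7], where they come from blank entries in the patterns. In our setting the patterns have no blanks, the couplings are asymmetric, the load is extensive in $C$, and the input selects the mixture.

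## 1.2 Balanced Networks

Memory in balanced networks has been analysed by mean field methods in [2, 8, 9]. Rigorous balanced limits are obtained in [10, 11], for networks without a growing set of stored patterns. The splitting of a nonlinear synapse into a linear Hebbian term and a noise term goes back to Sompolinsky [12]. We need a form of it that holds simultaneously over configurations, since this is what gives control at all times.

## 1.3 Threshold Functions on the Cube

As a Boolean function, the cascade is an initial segment of the lexicographic order. Its connection with the Takagi function is known from the edge-isoperimetric problem [13]. Threshold functions whose weights are their own first Fourier coefficients arise in the maximization of level-one Fourier weight [14]. A sharp bound at density $1/3$ is reported in [15].

We use no extremality result, and we regard the static calculation of Section 2.3 as a tool. Our contribution is the dynamical theory of Chapter 3.

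# Chapter 2. Study of a Network whose Activity Differs from its Coding Level

We first use the mean field equations to see why a single pattern fails and what can replace it.

## 2.1 Description of the Model

We take the multimemory model of [2] with $f=1/2$ and zero threshold. The entries $\xi_i^\mu\in\{0,1\}$ are independent and uniform. Put $x_i^\mu=2\xi_i^\mu-1$ and $x_i=(x_i^\mu)_{\mu\le P}$. The dynamics is
$$\dot h_i=-h_i+\sqrt C\,h_{ext}-\frac1{\sqrt C}\sum_{j\ne i}c_{ij}w_{ij}\nu_j,\qquad \nu_i=\phi(h_i)=\frac1{1+e^{-\beta h_i}},\tag{2.1}$$
with $0<\beta<\infty$. The $c_{ij}$ are independent Bernoulli variables of mean $C/N$, independent of the patterns, and
$$w_{ij}=\exp\big(\mu_z-\sigma_z\,x_i\cdot x_j/\sqrt P\big),\qquad \sigma_z>0 .$$
Define
$$\bar w=e^{\mu_z+\sigma_z^2/2},\quad W=e^{2\mu_z+2\sigma_z^2},\quad A=\sigma_z\bar w,\quad \lambda=\frac A{\sqrt\alpha},\quad a=\frac{h_{ext}}{\bar w}.$$
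We always assume $0<a<1$, which is the balanced regime.

For a vector $v$ on the sites we write $\langle v\rangle=N^{-1}\sum_iv_i$ and $\|v\|=\langle|v|\rangle$. On $\mathbb R^P$, $|\cdot|$ is the Euclidean norm. The overlap vector is $m=\langle x\nu\rangle$, which is half the overlap used in [2].

A *cue* is a vector $p_0\in\mathbb R^P$ with $|p_0|\le1$. It sets the initial fields to $h_i(0)=\lambda\,x_i\cdot p_0$ and has no further action. The *ranked cue* is $p^\circ_\mu=2^{-\mu}$.

The limit is taken along any sequence with
$$C\to\infty,\qquad C/N\to0,\qquad P/C\to\alpha>0 .$$
Since $C$ may grow arbitrarily slowly, this includes the Derrida–Gardner–Zippelius regime [16] of [2]. We write "w.h.p." for probability tending to one.

The arithmetic of the input enters through
$$d_k(a)=\operatorname{dist}(a,2^{-k}\mathbb Z),\qquad k\ge0 .$$
A number $j2^{-k}\in(0,1)$ with $j$ odd is called *dyadic of depth $k$*.

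## 2.2 An Analysis of the Stability of the Mean Field Solutions

Let $x$ have independent uniform signs and let $z$ be an independent standard Gaussian. For an overlap vector with at most $k$ nonzero entries, the equations of [2] extend to
$$a=\mathbb E\,\phi(h),\quad m=\mathbb E\,x\phi(h),\quad \sigma^2=W\,\mathbb E\,\phi(h)^2,\qquad h=b+\lambda\,m\cdot x+\sigma z .\tag{2.2}$$
The second equation multiplies a small overlap with any further pattern by $\lambda\,\mathbb E\phi'(h)$. By symmetry, the other equations are unchanged to first order. As usual, we call a solution *transversally unstable* if this factor exceeds one.

**Proposition 2.1.** *Every solution of (2.2) with at most $k$ nonzero overlaps is transversally unstable when*
$$\alpha<\frac{A^2\beta^2\,d_k(a)^2}{4+2\beta^2aW}.$$

*Proof.* Let $\Psi(y)=\mathbb E\phi(y+\sigma z)$. This distribution function has a symmetric log-concave density, so $\Psi'/\Psi$ is decreasing. Hence $\Psi'\ge2\Psi'(0)\min(\Psi,1-\Psi)$.

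The activity $a$ is an average of $2^k$ values of $\Psi$. Rounding each value to 0 or 1 gives an average in $2^{-k}\mathbb Z$. The average of $\min(\Psi,1-\Psi)$ is therefore at least $d_k(a)$.

Finally, $\phi'(y)\ge\frac\beta4e^{-\beta^2y^2/4}$ and $\sigma^2\le aW$ give $2\Psi'(0)\ge\beta(4+2\beta^2aW)^{-1/2}$. Multiplying these bounds proves the claim. ∎

Thus, for $a\ne1/2$, storing *too few* patterns destabilizes single-pattern retrieval. With the parameters $\sigma_z=1$, $\mu_z=-1/2$, $\beta=2$ of [2] and with $a=0.3$, this happens at least for all $\alpha<0.015$.

## 2.3 The Cascade State

When $\lambda$ is large, (2.2) asks for a threshold function of $m\cdot x$ with mean $a$ and overlaps $m$. Write $a=0.a_1a_2\ldots$ in base two, using the terminating expansion when there is one, and set
$$U=\sum_\mu2^{-\mu}(1-\xi^\mu),\qquad \nu^a=\mathbf 1\{U<a\}.$$
In this section there are infinitely many patterns, so $U$ is uniform on $[0,1]$. Almost surely,
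$$\nu^a=\xi^1*_1\big(\xi^2*_2(\xi^3*_3\cdots)\big),\qquad *_\mu=\begin{cases}\wedge&a_\mu=0,\\ \vee&a_\mu=1.\end{cases}$$
Let $m^a=\mathbb E\,x\nu^a$, and let $x_*$ be the point with coordinates $x_*^\mu=1-2a_\mu$.

**Proposition 2.2.** *Put $s=2\nu^a-1$.*

1. *The overlaps are $m^a_\mu=d_{\mu-1}(a)$. Their sum is the Takagi function $\sum_{k\ge0}d_k(a)$.*
2. *Almost surely, $s\;m^a\cdot(x-x_*)\ge0$.*
3. *Suppose that $a$ is dyadic of depth $k$. Let $\ell$ be the number of $\mu\le k$ with $x^\mu\ne x_*^\mu$, and put $H=m^a\cdot(x-x_*)-2^{-k}$. Then*
$$sH\ge2^{-k}(\ell+1)/3.\tag{2.3}$$

*Proof.* As a function of $U$, the sign $x^\mu$ is a square wave of period $2^{1-\mu}$. Its integral over $[0,a]$ is $d_{\mu-1}(a)$, which proves part 1. In terms of digits,
$$m^a_\mu=\sum_{l>\mu:\ a_l\ne a_\mu}2^{-l}\ \le\ 2^{-\mu}.$$

Let $\mu$ be the first coordinate at which $x$ and $x_*$ differ. Then $s=+1$ exactly when $a_\mu=1$. Coordinate $\mu$ contributes $m^a_\mu$ to $\frac s2m^a\cdot(x-x_*)$. A later differing coordinate $l$ contributes $+m^a_l$ if $a_l=a_\mu$, and $-m^a_l$ otherwise. Therefore
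$$\frac s2\,m^a\cdot(x-x_*)\ \ge\sum_{\substack{l>\mu:\ a_l=a_\mu\\ x^l\ne x_*^l}}m_l^a+\sum_{l>\mu:\ a_l\ne a_\mu}\big(2^{-l}-m_l^a\big).\tag{2.4}$$
All terms are nonnegative, which proves part 2.

Now let $a$ have depth $k$, so that $m^a_l=0$ for $l>k$. If $\ell=0$, then $s=-1$ and $H=-2^{-k}$. Otherwise $\mu\le k$. For $l<k$, both $m_l^a$ and $2^{-l}-m_l^a$ are odd multiples of $2^{-k}$. The terms of (2.4) with $l<k$ therefore sum to at least $2^{-k}(\ell-2)_+$. When $s=+1$, the terms with $l>k$ add $2^{-k}$. In both cases
$$sH\ge2^{-k}\big(1+2(\ell-2)_+\big)\ge2^{-k}(\ell+1)/3.\qquad∎$$

The margin in (2.3) grows with the distance from $x_*$. This is what will protect the deep digits against the patterns that are not being retrieved.

# Chapter 3. A Theory of Cascades in Finite Networks

We now return to (2.1). We first obtain estimates on the disorder that are uniform over configurations. Once they hold, the rest of the argument is deterministic.

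In this chapter the sum defining $U$ stops at $P$, and $m^a$ is restricted to its first $P$ entries. The symbol $o(1)$ denotes an error tending to zero in probability as $N\to\infty$, with $a,\alpha,k$ fixed. It is uniform over time, cues and test vectors. We put
$$\omega(\varepsilon)=\varepsilon\sqrt{\ln(3/\varepsilon)},\qquad\omega(0)=0,\qquad t_0=C^{-1/4}.$$
The function $\omega$ is increasing and concave on $[0,1]$.

A set $S$ of $k$ patterns divides the sites into $2^k$ *cells*, according to the values of $(x^\mu)_{\mu\in S}$. A *$k$-pattern vector* is an element of $[-1,1]^N$ that is constant on the cells of some such $S$.

## 3.1 Statistics of the Patterns and of the Synaptic Efficacies

**Lemma 3.1.** *Fix $k$. The following hold uniformly over cells $Q$, unit vectors $u\in\mathbb R^P$ and $v\in[-1,1]^N$.*

1. *$\langle(u\cdot x)^2\rangle=1+o(1)$.*
2. *The frequency of each event $\{x\in Q,\ u\cdot x>y\}$ equals its probability up to $o(1)$. For $y\ge0$, the average $\langle\mathbf 1_Q(u\cdot x-y)_+\rangle$ equals its expectation up to $o(1)$. Both errors are uniform in $y$.*
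3. *$|\langle xv\rangle|\le2\omega(\|v\|)+o(1)$.*
4. *For fixed $a$, $\langle\nu^a\rangle=a+o(1)$ and $|\langle x\nu^a\rangle-m^a|=o(1)$.*

*Proof.* Part 1 is the standard convergence in operator norm of the sample covariance of independent signs when $P/N\to0$ [17, Theorem 4.6.1].

For a class of events of VC dimension $V$, the largest deviation of frequencies from probabilities has mean $O(\sqrt{V/N})$ [17, Theorem 8.3.23]. The events in part 2 are intersections of $k+1$ half-spaces of $\mathbb R^P$, so $V=O(P)=o(N)$. The second assertion of part 2 follows by integrating over the threshold. By part 1, thresholds above $y_1$ contribute $O(1/y_1)$.

Part 3 is an empirical form of the level-one inequality (see [14]). Put $\varepsilon=\|v\|$. By part 2 and Hoeffding's inequality,
$$\langle v\,u\cdot x\rangle\le y\varepsilon+\langle(|u\cdot x|-y)_+\rangle\le y\varepsilon+2e^{-y^2/2}/y+o(1).$$
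Take $y=\sqrt{2\ln(3/\varepsilon)}$.

In part 4, each of the $P+1$ averages has variance at most $1/N$ and bias at most $2^{-P}$. ∎

Because $f=1/2$, the synaptic efficacy factorizes:
$$w_{ij}=w_P\prod_\mu\big(1-\rho\,x_i^\mu x_j^\mu\big),\qquad\rho=\tanh\frac{\sigma_z}{\sqrt P},\qquad w_P=e^{\mu_z}\cosh^P\frac{\sigma_z}{\sqrt P}.\tag{3.1}$$
Here $w_P\to\bar w$ and $\sqrt C\,w_P\rho\to\lambda$. Define the residual matrix $G$ by
$$-\frac1{\sqrt C}\sum_{j\ne i}c_{ij}w_{ij}\nu_j=-\sqrt C\,w_P\langle\nu\rangle+\lambda\,x_i\cdot\langle x\nu\rangle+(G\nu)_i .\tag{3.2}$$

**Lemma 3.2.** *Fix $k$ and let $L=40\sqrt W$. Then*
$$\big|\big\langle(g+v)\,G(g'+v')\big\rangle\big|\le L\,\omega(\varepsilon)+o(1),$$
*uniformly over $\varepsilon\in[0,1]$, $k$-pattern vectors $g,g'$, and $v,v'\in[-1,1]^N$ with $\|v\|,\|v'\|\le\varepsilon$.*

*Proof.* Let $r(x_i,x_j)=w_{ij}-w_P+w_P\rho\,x_i\cdot x_j$. Define two matrices with zero diagonal by
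$$R_{ij}=\frac{\sqrt C}N\,r(x_i,x_j),\qquad B_{ij}=\frac{(c_{ij}-C/N)\,w_{ij}}{\sqrt C}.$$
The sum $G+R+B$ consists of a diagonal matrix with entries $O(P/N)$ and the matrix $(\sqrt Cw_P\rho-\lambda)\,x_i\cdot x_j/N$. Its operator norm is $o(1)$ by Lemma 3.1(1).

*The matrix $R$.* By (3.1), the kernel $r$ is diagonal in the Walsh basis of the cube. Its operator norm is $w_P\rho^2=O(1/P)$, and $\mathbb Er^2\le\mathbb Ew^2\le W$.

A matrix with zero diagonal is four times the average of its $I\times I^c$ blocks, where $I$ is a uniformly random set of sites. Up to a factor 4, we may thus replace the column variables $x_j$ by independent copies $y_j$. It suffices to bound
$$\Gamma=\sup_{v\in[-1,1]^N}\frac1N\sum_i|F_v(x_i)|,\qquad F_v=\frac1N\sum_jv_j\,r(\cdot,y_j).$$
For independent uniform signs $s_i$ and any class of functions $F$, symmetrization and contraction [18] give
$$\mathbb E\sup_F\Big|\frac1N\sum_i|F(x_i)|-\mathbb E|F|\Big|\le4\,\mathbb E\sup_F\Big|\frac1N\sum_is_iF(x_i)\Big|.$$
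For the class $\{F_v\}$, the last supremum equals $N^{-1}\sum_j|N^{-1}\sum_is_i\,r(x_i,y_j)|$. Its mean is at most $\sqrt{W/N}$. Next,
$$\sup_v\mathbb E_x|F_v(x)|=\sup_{|\psi|\le1}\frac1N\sum_j\big|\mathbb E_x\,\psi(x)\,r(x,y_j)\big| .$$
The same step in the variables $y_j$ bounds the mean of this quantity by $w_P\rho^2+4\sqrt{W/N}$. Hence $\sqrt C\,\mathbb E\Gamma=O(\sqrt C/P+\sqrt{C/N})\to0$. So $R$ contributes $o(1)$, uniformly over bounded vectors.

*The matrix $B$.* The moments of $w_{ij}$ are bounded uniformly in $P$. Deleting the entries with $w_{ij}>C^{1/4}$ changes $N^{-1}\sum_{ij}|B_{ij}|$ by at most $2C^{-1/4}\mathbb Ew^4$ in mean, so we delete them. For each $i$, the original weights $w_{ij}$, $j\ne i$, are independent and identically distributed. Hence
$$\frac1N\sum_i\Big|\frac1N\sum_{j\ne i}w_{ij}^2-\mathbb Ew^2\Big|=o(1).\tag{3.3}$$

Condition on the patterns and fix $\varepsilon>0$. Let $\mathcal V$ be the set of vectors in $\{0,\pm1\}^N$ with at most $\lceil\varepsilon N\rceil$ nonzero entries. Let $\mathcal G$ be the set of $k$-pattern vectors with values $\pm1$. Their convex hulls contain all the vectors in the statement, and for large $N$
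$$|\mathcal V|\le e^{2N\varepsilon\ln(3/\varepsilon)},\qquad|\mathcal G|\le P^k2^{2^k}=e^{o(N)}.$$

For $v,v'\in\mathcal V\cup\mathcal G$, the quantity $N\langle v\,Bv'\rangle$ is a sum of independent centred terms bounded by $C^{-1/4}$. If one of the two vectors lies in $\mathcal V$, its variance is at most $2W\varepsilon N$, by (3.3) and the symmetry of $w$. For large $C$, Bernstein's inequality gives
$$\Pr\Big(|\langle v\,Bv'\rangle|>5\sqrt W\,\omega(\varepsilon)\Big)\le2e^{-5N\varepsilon\ln(3/\varepsilon)}.$$
If both lie in $\mathcal G$, the variance is at most $2WN$ and this probability is still exponentially small in $N$. A union bound and bilinearity give the estimate with constant $20\sqrt W$ at the chosen $\varepsilon$.

Apply this at $\varepsilon=1,\frac12,\dots,2^{-n}$, let $n\to\infty$ slowly, and use $\omega(2\varepsilon)\le2\omega(\varepsilon)$. ∎

## 3.2 The Balance Condition

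Put $\hat\nu(t)=\int_0^te^{t'-t}\nu(t')\,dt'$. By (3.2), the solution started from a cue is exactly
$$h(t)=b(t)+\lambda\,x\cdot p(t)+G\hat\nu(t),\qquad p(t)=e^{-t}p_0+\langle x\hat\nu(t)\rangle.\tag{3.4}$$
The scalar $b$ satisfies $b(0)=0$ and
$$\dot b=-b+\sqrt C\,w_P\big(a_P-\langle\nu\rangle\big),\qquad a_P=h_{ext}/w_P\to a .$$

**Lemma 3.3.** *W.h.p., for all cues and all times, $|p(t)|\le2$ and $|b(t)|$ is bounded independently of $N$. Moreover, $\langle\nu(t)\rangle=a+o(1)$ uniformly for $t\ge t_0$.*

*Proof.* The bound on $p$ follows from Lemma 3.1(1). Lemma 3.2 with $\varepsilon=1$ gives $\|Gv\|\le2L$ for all $v\in[-1,1]^N$. Thus $\tilde h=h-b$ and its time derivative have bounded norm.

By Markov's inequality there is a constant $b_1$ such that $\langle\nu\rangle>a_P$ whenever $b\ge b_1$, and $\langle\nu\rangle<a_P$ whenever $b\le-b_1$. Therefore $|b|\le b_1$ at all times. At least half of the fields then lie in a fixed bounded interval, so $\langle\phi'(h)\rangle$ is bounded below by a positive constant. Finally,
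$$\frac d{dt}\langle\nu\rangle=-\sqrt C\,w_P\langle\phi'(h)\rangle\big(\langle\nu\rangle-a_P\big)+O(1).$$
This gives $|\langle\nu\rangle-a_P|\le e^{-c\sqrt Ct}+O(C^{-1/2})$ for some $c>0$. ∎

## 3.3 Retrieval of the Cascade and its Critical Capacity

**Theorem 3.4.** *There are $c_0,K>0$, depending only on $\beta,\mu_z,\sigma_z$, with the following property. Let $a_0$ be dyadic of depth $k$, and put*
$$\varepsilon_k=c_0\,k^{-2/3}2^{-k},\qquad D(t)=\|\nu(t)-\nu^{a_0}\| .$$
*Suppose that*
$$0<\varepsilon\le\varepsilon_k,\qquad|a-a_0|\le\varepsilon/4,\qquad\lambda\ge K\varepsilon^{-1}\ln(3/\varepsilon).\tag{3.5}$$
*Then, w.h.p.:*

1. *The ranked cue gives $D(t)\le\varepsilon$ for all $t\ge t_0$.*
2. *Every cue with $|p_0-m^{a_0}|\le\varepsilon_k$ gives $D(t)\le\varepsilon$ for all $t\ge t_0+3\ln(\varepsilon_k/\varepsilon)$.*

*Conversely, suppose instead of (3.5) that $\lambda<2^k/(10\beta)$, with any $a\in(0,1)$. Then w.h.p. no cue gives $D(t)\le\varepsilon_k$ for all large $t$.*

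The ranked cue orders the neurons by $U$, so balance selects the cascade almost immediately. The content of part 1 is that the recurrent synapses sustain the cascade after the cue has decayed.

At $a=a_0$ and accuracy $\varepsilon_k$, the theorem says that the cascade is
$$\text{held if }\ \alpha\le c\,k^{-10/3}4^{-k},\qquad\text{not held if }\ \alpha>100\beta^2A^2\,4^{-k},\tag{3.6}$$
where $c>0$ depends only on $\beta,\mu_z,\sigma_z$.

*Proof.* We argue in five steps.

**Step 1: choice of $c_0$.** Take $c_0<1/10$. Let $0<E\le\varepsilon_k$ and $\delta=2^kE$. Then $\delta\le c_0$ and $k\le\delta^{-3/2}$, so
$$4^k\omega(E)^2=\delta^2\ln(3\cdot2^k/\delta)\le\delta^{1/2}\ln(6/\delta).$$
Taking $c_0$ small enough, we obtain for all such $k$ and $E$
$$2^k\omega(E)\le\min\Big(\frac1{36},\frac1{20\beta L}\Big),\qquad\Theta:=\frac{4^{-k}}{2592\,\omega(E)^2}\ge\ln\frac{300k}\delta .\tag{3.7}$$

**Step 2: errors are corrected.** Assume (3.5). We claim that w.h.p. the following holds simultaneously for all

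- $E\in[\varepsilon,\varepsilon_k]$, $\tau\in[0,1]$ and $b\in\mathbb R$;
- $u\in\mathbb R^P$ with $|u|\le3\omega(E)$;
- $\psi=g+v$, where $g$ is a $k$-pattern vector, $v\in[-1,1]^N$ and $\|v\|\le E$.

If $\nu=\phi(h)$ with
$$h=b+(1-\tau)\lambda\,x\cdot p^\circ+\tau\big[\lambda\,x\cdot(m^{a_0}+u)+G\psi\big],$$
then
$$\|\nu-\nu^{a_0}\|\le|\langle\nu\rangle-a_0|+E/4.\tag{3.8}$$

Take $s,\ell,H,x_*$ from Proposition 2.2 for $a_0$. Split $u=u_{\le k}+u_{>k}$ according to the pattern index. For a suitable constant $b'$,
$$h-b'=2\lambda(1-\tau)(a_0-U)+\tau\big[\lambda H+\lambda\,u_{\le k}\cdot(x-x_*)+\lambda\,u_{>k}\cdot x+G\psi\big].$$
By (3.7), $|u_{\le k}\cdot(x-x_*)|\le2\sqrt\ell\,|u|\le2^{-k}(\ell+1)/12$. We discard three sets of sites.

(a) *Sites with $|u_{>k}\cdot x|>2^{-k}(\ell+1)/12$.* Hoeffding's inequality in each cell, Lemma 3.1(2) and (3.7) bound their frequency by
$$2^{-k}\sum_\ell\binom k\ell\,2e^{-(\ell+1)\Theta}+o(1)=2^{1-k}e^{-\Theta}\big(1+e^{-\Theta}\big)^k+o(1)\le E/40 .$$

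(b) *Sites with $|G\psi|>\lambda2^{-k}/12$.* Suppose that their frequency exceeds $E/40$. Test $G\psi$ against a multiple of its sign on this set, scaled to have norm $E/40$. Lemma 3.2 gives $\lambda2^{-k}E/480\le L\omega(E)+o(1)$. For large $K$ this is impossible, because $\lambda2^{-k}\ge\lambda E\ge K\ln(3/E)$.

(c) *Sites with $|U-a_0|<E/100$.* Since $U$ is affine in $x$, Lemma 3.1(2) bounds their frequency by $E/50+o(1)\le E/40$.

At every remaining site, (2.3) gives
$$s(h-b')\ge\lambda\big[(1-\tau)E/50+\tau2^{-k}/12\big]\ge\lambda E/50 .$$
Let $D_-=\langle\nu^{a_0}(1-\nu)\rangle$ and $D_+=\langle(1-\nu^{a_0})\nu\rangle$. If $b'\ge0$, then for large $K$
$$D_-\le3E/40+e^{-\beta\lambda E/50}\le E/10 .$$
If $b'\le0$, the same bound holds for $D_+$. Now
$$\|\nu-\nu^{a_0}\|=2\min(D_+,D_-)+|D_+-D_-|,$$
and $D_+-D_-=\langle\nu\rangle-a_0+o(1)$. This proves (3.8).

Along a trajectory and for $t\ge t_0$, Lemma 3.3 bounds the first term on the right of (3.8) by $\varepsilon/4+o(1)$.

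**Step 3: the ranked cue.** By (3.4), $\|h(t)-b(t)-\lambda x\cdot p^\circ\|=O(t)$, with a constant independent of $N$. Apply (3.8) with $\tau=0$ and $E=\varepsilon$, and use that $\phi$ is Lipschitz. This gives a fixed $t_1>0$ such that $D\le2\varepsilon/3$ on $[t_0,t_1]$.

Now set $\tau=1-e^{-t}$ and
$$\bar D(t)=\tau^{-1}\int_0^te^{t'-t}D(t')\,dt' .$$
Since $t_0\to0$, we have $\bar D(t_1)<\varepsilon$.

Suppose that $t\ge t_1$ and $\bar D(t)\le\varepsilon$. Then $\psi=\hat\nu/\tau$ is within $\varepsilon$ of $\nu^{a_0}$. By Lemma 3.1, the vector $u=\langle x\psi\rangle-m^{a_0}$ satisfies $|u|\le3\omega(\varepsilon)$. So (3.4) has the form considered in Step 2, and $D(t)\le2\varepsilon/3$.

The quantity $\bar D(t)$ is a convex combination of $\bar D(t_1)$ and later values of $D$. It therefore never reaches $\varepsilon$, which proves part 1.

**Step 4: the basin.** Put
$$E(t)=e^{-t}\varepsilon_k/2+\int_0^te^{t'-t}D(t')\,dt' .$$
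Then $\|\hat\nu-(1-e^{-t})\nu^{a_0}\|\le E$. Since $\varepsilon_k\le2\omega(\varepsilon_k/2)$, Lemma 3.1 and the concavity of $\omega$ give $|p-m^{a_0}|\le2\omega(E)+o(1)$.

For $t\ge t_0$, and as long as $E\le\varepsilon_k$, apply Step 2 with $\tau=1$ and with $\max(E,\varepsilon)$ in place of $E$. It gives $D\le\frac23\max(E,\varepsilon)$. Hence
$$\dot E=-E+D\le-E/3\qquad\text{whenever }\varepsilon\le E\le\varepsilon_k .$$
Since $E(t_0)<\varepsilon_k$, part 2 follows.

**Step 5: the converse.** Suppose that $D\le\varepsilon_k$ at all large times. At a sufficiently late time,
$$\|\hat\nu-\nu^{a_0}\|\le2\varepsilon_k,\qquad|p-m^{a_0}|\le3\omega(\varepsilon_k)\le2^{-k}.$$
In particular $|p_{\ge k}|\le2^{1-k}$.

Let $Q_-$ be the cell of $x_*$ for the first $k$ patterns, and obtain $Q_+$ from it by flipping $x^k$. The cascade equals 1 on $Q_+$ and 0 on $Q_-$. Remove the sites where $|\nu-\nu^{a_0}|>1/4$, whose frequency is at most $4\varepsilon_k$. Then trim the two cells to equal size. Let $v=\pm1$ on what remains of $Q_\pm$, and $v=0$ elsewhere. Thus
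$$\langle v\rangle=0,\qquad\|v-(\mathbf 1_{Q_+}-\mathbf 1_{Q_-})\|\le9\varepsilon_k,\qquad\|v\|\ge2^{-k},$$
and $v_ih_i\ge1/\beta$ on the support of $v$.

In (3.4), the term $b$ and the first $k-1$ patterns are constant on this support, so they cancel in $\langle vh\rangle$. Lemmas 3.1 and 3.2, together with (3.7), give
$$\frac{2^{-k}}\beta\le\langle vh\rangle\le\lambda\,2^{1-k}|p_{\ge k}|+9L\omega(\varepsilon_k)+o(1)\le4\lambda\,4^{-k}+\frac{2^{-k}}{2\beta}.$$
Hence $\lambda\ge2^k/(8\beta)$, contrary to the assumption. ∎

## 3.4 The Low Load Limit

Theorem 3.4 attaches an interval of inputs to each dyadic number. A typical input belongs to such intervals at closely spaced depths.

**Corollary 3.5.** *For Lebesgue-almost every $a\in(0,1)$, and for every dyadic $a$, the following holds. Given $\gamma<1/2$, there is $\alpha_0>0$ such that for each $\alpha<\alpha_0$ the ranked cue gives, w.h.p.,*
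$$\sup_{t\ge t_0}\Big(\|\nu(t)-\nu^a\|+|m(t)-m^a|\Big)\le\alpha^\gamma .$$

*Proof.* For dyadic $a$, take $a_0=a$ and $\varepsilon=\lambda^{-1}\ln^2\lambda$. Then (3.5) holds for small $\alpha$.

For uniformly random $a$, put $j_n=\lceil\log_2(4n^{2/3}/c_0)\rceil$. We look for a digit $a_k=1$ followed by $j_n$ zeros, with $n-n^{3/4}\le k\le n$. There are at least $cn^{3/4}/\ln n$ disjoint trials, and each succeeds with probability at least $cn^{-2/3}$. The probability that all fail is at most $\exp(-c^2n^{1/12}/\ln n)$, which is summable. So for almost every $a$, such a $k$ exists for all large $n$.

Choose the largest $n$ with $n^22^n\le\lambda$. Let $a_0$ be the truncation of $a$ at this digit $k$, and put $\varepsilon=\varepsilon_k$. Then $|a-a_0|\le\varepsilon/4$ and $\varepsilon^{-1}\ln(3/\varepsilon)=O(n^{5/3}2^n)$. Thus (3.5) holds for small $\alpha$, and $\varepsilon\le2^{-n+n^{3/4}}$.

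In both cases, Theorem 3.4 and Lemma 3.1 bound the supremum by $2\varepsilon+3\omega(2\varepsilon)$. This is less than $\alpha^\gamma$ for small $\alpha$. ∎

## 3.5 The Minimal Number of Retrieved Memories

It remains to ask whether some other state could use fewer memories. The next theorem applies to every input and makes no assumption that the trajectory converges.

**Theorem 3.6.** *There is $K'$, depending only on $\beta,\mu_z,\sigma_z$, with the following property. Suppose that $d=d_k(a)>0$, put $\Lambda=\ln(3/d)$, and assume $\lambda\ge K'\Lambda/d$. Then w.h.p., for every set $S$ of $k$ patterns and every cue with $|(p_0)_{S^c}|\ge K'\Lambda/\lambda$,*
$$|m_{S^c}(t)|\ge d/2\qquad\text{for all }t\ge t_0 .$$

Thus a contamination of order $\sqrt\alpha$ by other patterns is amplified to a size independent of $\alpha$, and is never removed.

*Proof.* Put $q=|p_{S^c}|$ and, while $q>0$, $Y=x\cdot p_{S^c}/q$. Since $\dot p=-p+m$,
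$$\dot q=-q+\langle Y\nu\rangle,\qquad|m_{S^c}|\ge\langle Y\nu\rangle .$$

On each cell $Q$ of $S$, let $\bar\nu_Q$ be the mean rate and let $g$ be its rounding to 0 or 1. Put
$$D=\|\nu-g\|,\qquad E(t)=\int_0^te^{t'-t}D(t')\,dt' .$$
The number $\langle g\rangle$ is within $o(1)$ of $2^{-k}\mathbb Z$. By Lemma 3.3, $D\ge d-o(1)$ for $t\ge t_0$. Also, $\hat\nu$ is within $E$ of the $k$-pattern vector $\int_0^te^{t'-t}g(t')\,dt'$.

We compare $\nu$ with the configuration defined on each cell by
$$\nu'=\bar\nu_Q+\min(\bar\nu_Q,1-\bar\nu_Q)\operatorname{sgn}Y\ \in[0,1],$$
where $\operatorname{sgn}0=0$. For a fixed unit direction supported outside $S$, the variable $Y$ is symmetric and independent of the cell. It has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$, so $\mathbb E|Y|\ge1/\sqrt3$ by Hölder's inequality. Lemma 3.1(2) is uniform in the direction, and gives
$$\langle\mathbf 1_Q(\nu-\nu')\rangle=o(1),\qquad\|\nu'-g\|=D+o(1),\qquad\langle Y\nu'\rangle\ge D/\sqrt3-o(1).\tag{3.9}$$

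Let $\mathcal H$ be the binary entropy in natural units. The rate $\phi(h)$ maximizes $y\mapsto hy+\mathcal H(y)/\beta$ on $[0,1]$. Since $\mathcal H(\nu)=\mathcal H(|\nu-g|)$, concavity gives
$$\langle h(\nu-\nu')\rangle\ge-\beta^{-1}\langle\mathcal H(\nu)\rangle\ge-\beta^{-1}D\ln(3/D).$$

By (3.4), $h$ is the sum of $\lambda qY$, of $G\hat\nu$, and of a bounded vector that is constant on cells. The last of these contributes $o(1)$, by (3.9). Applying Lemma 3.2 to $\nu-g$ and to $\nu'-g$ gives
$$|\langle(\nu-\nu')\,G\hat\nu\rangle|\le2L\,\omega(\max(D,E))+o(1).$$
For $0\le y\le1$ we have $\omega(y)\le y\ln(3/y)\le\Lambda(y+d)$. With $K_1=2L+\beta^{-1}+1$, it follows that
$$\langle Y\nu\rangle\ge\frac D{\sqrt3}-\frac{K_1\Lambda}{\lambda q}\,(D+E+d).\tag{3.10}$$

Take $K'=800K_1$ and set
$$Z=q-E/8,\qquad q_0=100K_1\Lambda/\lambda\le d/8 .$$
If $Z\ge q_0$, then $q\ge q_0$ and $E\le8q$. The last term of (3.10) is then at most $(D+d)/100+d/100$, so
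$$\langle Y\nu\rangle\ge0.56\,D-0.02\,d .$$
For $t\ge t_0$ this implies $\langle Y\nu\rangle\ge d/2$, and also
$$\dot Z=-Z+\langle Y\nu\rangle-D/8\ge-Z+0.4\,d .$$
In particular, $\dot Z>0$ whenever $Z=q_0$ and $t\ge t_0$. Initially $Z\ge8q_0$, and $Z$ changes by $o(1)$ during $[0,t_0]$. Hence $Z\ge q_0$ at all times, and the theorem follows. ∎

The cascade nearly attains this lower bound. For $S=\{1,\dots,k\}$,
$$|m^a_{S^c}|^2=\sum_{l\ge k}d_l(a)^2\le\sum_{l\ge k}\min(d,2^{-l-1})^2\le d^2\Big(2+\log_2\frac{2^{-k}}d\Big).$$

To combine the two theorems, say that *$k$ memories suffice at activity $a$* if there are a vector $m^*$ with $|m^*|<1$ and at most $k$ nonzero entries, and a radius $\eta_0>0$, with the following property. For every $\eta>0$ and all sufficiently small $\alpha$, w.h.p. every cue within $\eta_0$ of $m^*$ gives $\limsup_{t\to\infty}|m(t)-m^*|\le\eta$.

**Corollary 3.7.** *For every $a\in(0,1)$, $k$ memories suffice at activity $a$ if and only if $2^ka$ is an integer.*

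*Proof.* If $2^ka$ is an integer, then $a$ is dyadic of depth at most $k$. Take $m^*=m^a$ and apply Theorem 3.4(2) with arbitrarily small $\varepsilon$, followed by Lemma 3.1.

Otherwise $d_k(a)>0$. Given $m^*$ and $\eta_0$, choose a set $S$ of size $k$ containing the support of $m^*$. Perturb $m^*$ by a small fixed amount in one coordinate outside $S$. For small $\alpha$, Theorem 3.6 applies to this cue and gives $|m(t)-m^*|\ge d_k(a)/2$ for all $t\ge t_0$. ∎

## Conclusions

We have studied the balanced memory network of [2], with unbiased patterns and at low load, when its input is not matched to its coding level.

Chapter 2 identifies the mechanism. If the activity is not a multiple of $2^{-k}$, any state built from $k$ patterns must leave some cell partially active. The neurons in that cell remain sensitive and amplify the other memories. The cascade resolves this by splitting the partially active cell with one more pattern for each binary digit.

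Chapter 3 proves the corresponding statements for the microscopic dynamics, at all times and for all $1\ll C\ll N$. Each further digit costs a factor four in load, up to the polynomial factor in (3.6). As the load vanishes, the least number of memories that can be held robustly equals the binary length of the activity, and no finite number suffices when that length is infinite.

Three points remain open.

- Corollary 3.5 omits a null set of inputs. In particular, our argument does not cover $a=1/3$, although Proposition 2.2 and Theorem 3.6 do.
- Theorem 3.6 requires a contamination of order $\sqrt\alpha$. Instability under infinitesimal perturbations is proved here only for the mean field equations.
- We have not classified the states reached from arbitrary cues, nor treated $f\ne1/2$, where (3.1) no longer holds.
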